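\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}

\title{Equal-Weight Ergodic ADMM Has Root-Mean-Square KKT Residual
$\Theta(K^{-3/4})$ on Randomly Perturbed Linear Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen, Sun, Yuan, Zhang, and Zhao showed that the Karush--Kuhn--Tucker (KKT)
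residual of the ergodic average of ADMM can be of order $K^{-1/2}$ on problems
tuned to the horizon $K$. We determine how much of this lower bound survives
Gaussian noise in the linear cost and the right-hand side. We use the unit dual
step-length, assume that the subproblems have positive definite quadratic
parts, and restrict moments to perturbations having a KKT point within a fixed,
sufficiently large distance of the start. On \emph{every} standard-form linear
program whose matrix has full row rank and more nonzero columns than rows, the
residual of the equal-weight average is $\Theta(K^{-3/4})$ in root mean square
and $\Theta(K^{-1}\log K)$ in mean. No convex problem has a slower order. More
generally, we find the exact worst-case order in $K$ of the $p$th moment for the
weights $k^q$, for all $p\geq1$ and $q\geq0$. In particular, a uniform
$O(K^{-1})$ root-mean-square bound holds if and only if $q>1$, and linear
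weights miss it by a factor of order $\sqrt{\log K}$.
\end{abstract}

\section{Introduction}

Let $f$ and $g$ be proper closed convex functions on finite-dimensional
Euclidean spaces $\mathcal Y$ and $\mathcal Z$. Let $B_1$ and $B_2$ be linear
maps from these spaces into a third such space $\mathcal X$, and let
$c\in\mathcal X$. For a perturbation
$\xi=(\xi_y,0,\xi_x)\in\mathcal Y\times\{0\}\times\mathcal X$, consider
\begin{equation}
\label{eq:model}
    \min_{y\in\mathcal Y,\,z\in\mathcal Z}
    \left\{f(y)-\ip{\xi_y}{y}+g(z)\;\middle|\;B_1y+B_2z=c-\xi_x\right\}.
\end{equation}
The KKT points $w=(y,z,x)$ of \eqref{eq:model} are the zeros of the residual
\begin{equation}
\label{eq:residual}
    \mathcal R_\xi(w):=
    \begin{pmatrix}
        y-\prox_f(y+\xi_y-B_1^*x)\\
        z-\prox_g(z-B_2^*x)\\
        c-\xi_x-B_1y-B_2z
    \end{pmatrix}.
\end{equation}
We solve \eqref{eq:model} by the alternating direction method of multipliers
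(ADMM) \cite{GM75,GM76} with penalty $\sigma>0$, unit dual step-length, and an
optional self-adjoint proximal operator $\mathcal S$ in the $y$-subproblem; see
Algorithm~\ref{alg:admm}. This includes classical and linearized ADMM.
Throughout, we assume
\begin{equation}
\label{eq:assumption}
    \mathcal S\succeq0,\qquad
    \sigma B_1^*B_1+\mathcal S\succ0,\qquad
    B_2^*B_2\succ0.
\end{equation}
For $q\geq0$, the weighted ergodic average of the iterates $w^k$ is
\begin{equation}
\label{eq:average}
    w_{a,q}^K:=\sum_{k=1}^K\omega_kw^k,
    \qquad
    \omega_k:=\frac{k^q}{\sum_{i=1}^Ki^q},
\end{equation}
and $w_a^K:=w_{a,0}^K$ is the equal-weight average. Increasing weights were
studied for saddle-point methods by Gao, Kroer, and Goldfarb \cite{GKG21}.

For equal weights, Monteiro and Svaiter \cite{MS13} obtained an $O(K^{-1})$
rate for an $\varepsilon$-KKT certificate, and Davis and Yin \cite{DY16}
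obtained the same rate for objective error and feasibility. For the exact
residual \eqref{eq:residual}, the certificate gives only $O(K^{-1/2})$. Chen et
al.\ \cite{CSYZZ26} proved that this loss is real. For each large square $K$
they constructed an instance, with initial distance one from the solution, on
which
\begin{equation}
\label{eq:known}
    \norm{\mathcal R_0(w_a^K)}\geq\frac1{8\sqrt{2K}}.
\end{equation}
They also gave a linear program (LP) on which linearized ADMM has the same
order. Halpern-accelerated ADMM, by contrast, has residual $O(K^{-1})$
\cite{SYZZ25}.

Both examples in \cite{CSYZZ26} rely on a slope tuned to the order $K^{-1/2}$,
and noise of any fixed size is likely to destroy this tuning. This raises the
question whether the ergodic KKT residual is $O(K^{-1})$ in the smoothed sense
of Spielman and Teng \cite{ST04}. To make the question precise, fix $\delta>0$
and an initial point $w^0$, and let $(\xi_y,\xi_x)\sim N(0,\delta^2I)$. The
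perturbed problem may be unsolvable, so we work on the event
\[
    \Omega_R:=\left\{\xi\;\middle|\;
    \eqref{eq:model}\text{ has a KKT point }w^\star\text{ with }
    \norm{w^0-w^\star}_{\mathcal M}\leq R\right\},
\]
where $R>0$ and $\norm\cdot_{\mathcal M}$ is the usual ADMM seminorm, given by
\eqref{eq:operators} below. For $p\geq1$, define the smoothed ergodic KKT
residual
\begin{equation}
\label{eq:smoothed}
    \mathcal E_{p,q}(K):=
    \Bigl(\E\bigl[\norm{\mathcal R_\xi(w_{a,q}^K)}^p\,
    \mathbf 1_{\Omega_R}\bigr]\Bigr)^{1/p}.
\end{equation}

We prove that, for sufficiently large $R$, the worst-case order of
$\mathcal E_{p,q}(K)$ is exactly
\begin{equation}
\label{eq:rate}
    \Phi_{p,q}(K):=
    \begin{cases}
        K^{-1}\log K,&(p,q)=(1,0),\\[2pt]
        K^{-\frac{p+1}{p}\cdot\frac{q+1}{q+2}},&pq<2,\ (p,q)\neq(1,0),\\[2pt]
        K^{-\frac12-\frac1p}(\log K)^{1/p},&pq=2,\\[2pt]
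        K^{-\frac12-\frac1p},&pq>2.
    \end{cases}
\end{equation}
The upper bound holds with a constant independent of $f$, $g$, and $c$
(Theorem~\ref{thm:upper}). When $pq<2$, the lower bound needs no special
instance. It holds for every fixed standard-form LP whose matrix has full row
rank and more nonzero columns than rows, from every initial point
(Theorem~\ref{thm:lp}). Every such LP therefore satisfies
\begin{equation}
\label{eq:intro-lp}
    \mathcal E_{1,0}(K)=\Theta(K^{-1}\log K),
    \qquad
    \mathcal E_{2,0}(K)=\Theta(K^{-3/4}),
\end{equation}
and the exponent $1/2$ of \eqref{eq:known} reappears as $p\to\infty$. When
$pq\geq2$, the lower bound comes from a horizon-dependent family in the plane
(Theorem~\ref{thm:ripple}). The exponent $3/4$ also describes typical runs on
large separable problems. For an LP made of $N$ independent perturbed copies of
such a program, each conditioned on $\Omega_R$, it holds with high probability
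at all large horizons up to order $N^2/\log^2N$
(Proposition~\ref{prop:blocks}).

Earlier probabilistic analyses of primal--dual methods, such as those of
Anagnostides and Sandholm \cite{AS24} for matrix games and of Xiong \cite{X25}
for restarted PDHG on random LPs, give high-probability iteration bounds for
linearly convergent outputs. They do not determine \eqref{eq:smoothed}. Our LP
bound uses the mechanism of \cite{CSYZZ26}, in which averaging over a slow phase
destroys complementarity. That near-degeneracy causes slow phases is known from
Lu and Yang \cite{LY23}. Kang and Yang \cite{KY26} certify slow regions by
comparing nearby data with distant solutions, and we use a comparison of this
kind along the orbit of an arbitrary initial point. The upper bound uses a
Gaussian analogue of the estimates for singular sets of monotone maps and convex
functions in \cite{AA99,CDM24}.

Section~2 proves the lower bounds. Section~3 proves the matching upper bound and
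compares averaging with acceleration on large LPs. Section~4 concludes.

\section{Lower bounds for the smoothed ergodic KKT residual}

The letters $C$ and $\kappa$ denote positive constants that may change from line
to line. They never depend on $K$ or $\xi$. We use standard facts about monotone
operators and firmly nonexpansive maps from \cite{BC17}.

\subsection{ADMM and its weighted outputs}

The augmented Lagrangian of \eqref{eq:model} is
\[
    \mathcal L_\xi(y,z;x):=f(y)-\ip{\xi_y}y+g(z)
    +\ip x{B_1y+B_2z-c+\xi_x}
    +\frac\sigma2\norm{B_1y+B_2z-c+\xi_x}^2.
\]
We use the update order $z\to x\to y$ of \cite{CSYZZ26}.

\begin{algorithm}[H]
\caption{ADMM for \eqref{eq:model} with a weighted ergodic output}
\label{alg:admm}
\begin{algorithmic}[1]
\Require $\sigma>0$, $\mathcal S$ satisfying \eqref{eq:assumption},
    initial point $w^0$, exponent $q\geq0$, horizon $K$
\For{$k=0,\ldots,K-1$}
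    \State $z^{k+1}=\argmin_z\mathcal L_\xi(y^k,z;x^k)$
    \State $x^{k+1}=x^k+\sigma(B_1y^k+B_2z^{k+1}-c+\xi_x)$
    \State $y^{k+1}=\argmin_y\left\{\mathcal L_\xi(y,z^{k+1};x^{k+1})
        +\frac12\norm{y-y^k}_{\mathcal S}^2\right\}$
\EndFor
\State \Return $w_{a,q}^K$ from \eqref{eq:average}, where $w^k=(y^k,z^k,x^k)$
\end{algorithmic}
\end{algorithm}

Since $M^{q+1}/(q+1)\leq\sum_{k=1}^Mk^q\leq M^{q+1}$, the weights satisfy
\begin{equation}
\label{eq:mass}
    \frac1{q+1}\Bigl(\frac MK\Bigr)^{q+1}
    \leq\sum_{k=1}^M\omega_k
    \leq(q+1)\Bigl(\frac MK\Bigr)^{q+1},
    \qquad 1\leq M\leq K.
\end{equation}

We recall the degenerate proximal point form of ADMM \cite{BCLN22,SYZZ25}. Set
\begin{equation}
\label{eq:operators}
    \mathcal T(w):=
    \begin{pmatrix}
        \partial f(y)+B_1^*x\\ \partial g(z)+B_2^*x\\ c-B_1y-B_2z
    \end{pmatrix},
    \qquad
    \mathcal M:=
    \begin{pmatrix}
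        \sigma B_1^*B_1+\mathcal S&0&B_1^*\\0&0&0\\B_1&0&\sigma^{-1}I
    \end{pmatrix}\succeq0.
\end{equation}
The operator $\mathcal T$ is maximal monotone, and $w$ is a KKT point of
\eqref{eq:model} exactly when $\xi\in\mathcal T(w)$. The inclusion
$r\in(\mathcal M+\mathcal T)(w)$ is the triangular system
\[
\begin{gathered}
    r_z-\sigma B_2^*(r_x-c)\in\partial g(z)+\sigma B_2^*B_2z,
    \qquad x=\sigma(r_x-c+B_2z),\\
    r_y-2B_1^*x\in\partial f(y)+(\sigma B_1^*B_1+\mathcal S)y.
\end{gathered}
\]
By \eqref{eq:assumption}, $\mathcal J:=(\mathcal M+\mathcal T)^{-1}$ is
therefore everywhere defined and Lipschitz, with a constant depending only on
$(\sigma,B_1,B_2,\mathcal S)$. The optimality conditions in
Algorithm~\ref{alg:admm} say that $w^{k+1}=\mathcal J(\mathcal Mw^k+\xi)$. Let
$Q:=\mathcal M^{1/2}$, so that $\norm w_{\mathcal M}=\norm{Qw}$, let
$\mathcal U$ be the range of $Q$, and put
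\[
    u^k:=Qw^k,\qquad h^k:=u^{k-1}-u^k,\qquad
    T_\xi(u):=Q\mathcal J(Qu+\xi)\quad(u\in\mathcal U).
\]
Then, for $k\geq1$,
\begin{equation}
\label{eq:inclusion}
    u^k=T_\xi(u^{k-1}),\qquad Qh^k\in\mathcal T(w^k)-\xi.
\end{equation}

\begin{lemma}
\label{lem:basic}
The following hold with $C$ depending only on $(\sigma,B_1,B_2,\mathcal S)$.
\begin{enumerate}
\item[(a)] $T_\xi$ is firmly nonexpansive, and its fixed points are the images
under $Q$ of the KKT points.
\item[(b)] Two runs from $w^0$ satisfy
$\norm{w^k(\xi)-w^k(\xi')}\leq Ck\norm{\xi-\xi'}$.
\item[(c)] Let $\xi\in\Omega_R$. Then $u^k\to u^\star=Qw^\star$ for some KKT
point $w^\star$, all these points lie within $2R$ of $u^0$, and $\norm{h^k}$ is
nonincreasing. With $D_k:=\norm{u^k-u^\star}$,
\begin{equation}
\label{eq:fejer}
    0\leq2\ip{u^k-u^\star}{h^k}=D_{k-1}^2-D_k^2-\norm{h^k}^2,
    \qquad
    \norm{w^k-w^\star}\leq CD_{k-1}.
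\end{equation}
\item[(d)] Let $\xi\in\Omega_R$, $\omega_0:=0$, and
$\Delta_K:=\sum_{k=1}^K(\omega_k-\omega_{k-1})D_{k-1}$. Then
\[
    \Bigl\lVert\sum_{k=1}^K\omega_kh^k\Bigr\rVert
    \leq2\Delta_K\leq\frac{4(q+1)R}K.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
If $w=\mathcal J(Qu+\xi)$, then $T_\xi u=Qw$ and
$Q(u-T_\xi u)\in\mathcal T(w)-\xi$. Monotonicity of $\mathcal T$ gives firm
nonexpansiveness. If $u$ is fixed, then $w$ is a KKT point. Conversely, a KKT
point satisfies $w^\star=\mathcal J(\mathcal Mw^\star+\xi)$. This proves (a).

Since $\norm{T_\xi u-T_{\xi'}u}\leq C\norm{\xi-\xi'}$, induction gives
$\norm{u^k(\xi)-u^k(\xi')}\leq Ck\norm{\xi-\xi'}$. Part (b) follows from
$w^k=\mathcal J(Qu^{k-1}+\xi)$, as does the last inequality in
\eqref{eq:fejer}. The rest of (c) is the usual Fej\'er monotonicity and
convergence of firmly nonexpansive iterations in finite dimension.

For (d), summation by parts gives
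\[
    \sum_{k=1}^K\omega_kh^k
    =\sum_{k=1}^K(\omega_k-\omega_{k-1})(u^{k-1}-u^K).
\]
Now use $\omega_k\geq\omega_{k-1}$, $\norm{u^{k-1}-u^K}\leq2D_{k-1}\leq4R$, and
$\omega_K\leq(q+1)/K$.
\end{proof}

\subsection{A lower bound for linear programs}

Let $A\in\R^{m\times n}$ and consider the LP
$\min\{\ip cx\mid Ax=b,\ x\geq0\}$. As in \cite{CSYZZ26}, we apply ADMM to its
dual. Thus $f(y)=-\ip by$, $g$ is the indicator of $\R^n_+$, $B_1=A^\top$, and
$B_2=I$. The perturbation replaces the data $(b,c)$ by
$\theta=(\tilde b,\tilde c):=(b+\xi_y,c-\xi_x)$, and
\begin{equation}
\label{eq:lp-residual}
    \mathcal R_\xi(w)=
    \bigl(Ax-\tilde b,\ \min\{x,z\},\ \tilde c-A^\top y-z\bigr),
\end{equation}
with a componentwise minimum. If $A$ has rank $m$, then \eqref{eq:assumption}
holds for every $\mathcal S\succeq0$. The choice
$\mathcal S=\sigma(\lambda_AI-AA^\top)$, with $\lambda_A\geq\norm A^2$, gives
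linearized ADMM.

\begin{theorem}
\label{thm:lp}
Suppose that $A$ has rank $m$ and more than $m$ nonzero columns. Fix any $b$,
$c$, $w^0$, $\sigma>0$, $\mathcal S\succeq0$, $\delta>0$, $p\geq1$, and
$q\geq0$. There are $R_0,K_0,\kappa>0$ such that, for $R\geq R_0$ and
$K\geq K_0$,
\begin{equation}
\label{eq:lp-moments}
    \mathcal E_{p,q}(K)\geq\kappa K^{-\frac{p+1}p\cdot\frac{q+1}{q+2}},
    \qquad
    \mathcal E_{1,0}(K)\geq\kappa\frac{\log K}K,
\end{equation}
and
\begin{equation}
\label{eq:lp-tail}
    \Prob\bigl(\Omega_R,\ \norm{\mathcal R_\xi(w_a^K)}>\varepsilon\bigr)
    \geq\frac\kappa{K\varepsilon}
    \qquad\text{for }\frac1K\leq\varepsilon\leq\frac\kappa{\sqrt K}.
\end{equation}
\end{theorem}

\begin{proof}
We find pairs of data at distance $O(\gamma)$ whose solutions are far apart. At
least one run in each pair is slow for about $1/\gamma$ iterations, and its
average then violates complementarity.

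\paragraph{Two adjacent bases.}
Take a basis of $A$ and a nonzero column outside it. After relabeling, there are
bases $I^+=I_0\cup\{1\}$ and $I^-=I_0\cup\{2\}$, and $A_2-aA_1$ lies in the span
of the columns indexed by $I_0$ for some $a\neq0$. Let $w^\pm(\theta)$ be the
unique solution of the nonsingular linear system
\begin{equation}
\label{eq:basic}
    Ax=\tilde b,\qquad A^\top y+z=\tilde c,\qquad
    x_i=0\ \ (i\notin I^\pm),\qquad z_i=0\ \ (i\in I^\pm).
\end{equation}
Let $\mu^\pm(\theta)$ be the smallest of the entries $x_i^\pm$, $i\in I^\pm$,
and $z_i^\pm$, $i\notin I^\pm$. This is a Lipschitz function of $\theta$, and
$w^\pm(\theta)$ is a KKT point when it is positive. Subtracting the two systems
\eqref{eq:basic} gives
\begin{equation}
\label{eq:pivot}
    x_2^-=x_1^+/a,\qquad z_1^-=-z_2^+/a.
\end{equation}
By uniqueness, $w^+=w^-$ when $x_1^+=z_2^+=0$. Hence $w^+-w^-$ is a linear
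function of $(x_1^+,z_2^+)$.

The entries of $y^+$, together with $x_i^+$ for $i\in I^+$ and $z_i^+$ for
$i\notin I^+$, are linear coordinates on the data space $\R^{m+n}$. Write
\[
    (x_1^+,z_2^+)=
    \begin{cases}(\ell,\gamma),&a>0,\\(\gamma,\ell),&a<0.\end{cases}
\]
Let $\zeta$ collect all coordinates other than $\gamma$, and write
$\theta=\theta(\zeta,\gamma)$. Restrict $\zeta$ to the box $\mathcal B$ in which
$\ell\in[\ell_0,2\ell_0]$ and all other coordinates of $\zeta$ lie in $[1,2]$.
Choose $\ell_0\in(0,1/2]$ so small that $\norm{w^+-w^-}\leq1/2$ for
$\zeta\in\mathcal B$ and $|\gamma|\leq\ell_0$.

For $\zeta\in\mathcal B$ and $0<\gamma\leq\ell_0$, put
$\theta_\pm:=\theta(\zeta,\pm\gamma)$ and $w_\pm^\star:=w^\pm(\theta_\pm)$. By
\eqref{eq:pivot},
\begin{equation}
\label{eq:separation}
    \mu^\pm(\theta_\pm)\geq\kappa\gamma,\qquad
    \norm{\theta_+-\theta_-}\leq C\gamma,\qquad
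    \norm{w_+^\star-w_-^\star}\geq\ell_0.
\end{equation}
For the last inequality, compare the entries $x_1$ if $a>0$ and the entries
$z_2$ if $a<0$. They equal $\ell$ and $0$. The KKT points $w_\pm^\star$ are
uniformly bounded, so all the corresponding perturbations belong to
$\Omega_{R_0}$ for some $R_0$.

\paragraph{One of the two runs is slow.}
Define the linear functions
\[
    V^\pm(w):=\sum_{i\notin I^\pm}x_i+\sum_{i\in I^\pm}z_i.
\]
The $z$-component of $Qh^k$ is zero, so \eqref{eq:inclusion} gives
$x^k,z^k\geq0$ for $k\geq1$. Thus $V^\pm(w^k)\geq0$. The other two components of
$Qh^k$ are $Ax^k-\tilde b$ and $\tilde c-A^\top y^k-z^k$.

Let $\bar w_\pm^M$ be the output $w_{a,q}^M$ for the data $\theta_\pm$. By
Lemma~\ref{lem:basic}(d), it satisfies the first two equations of
\eqref{eq:basic} up to an error $C/M$. Since that system is nonsingular,
\[
    \norm{\bar w_\pm^M-w_\pm^\star}\leq C\bigl(V^\pm(\bar w_\pm^M)+1/M\bigr).
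\]
Lemma~\ref{lem:basic}(b) gives $\norm{\bar w_+^M-\bar w_-^M}\leq CM\gamma$.
Hence \eqref{eq:separation} implies
\[
    \ell_0\leq C_1\bigl(V^+(\bar w_+^M)+V^-(\bar w_-^M)+1/M+M\gamma\bigr)
\]
for a constant $C_1\geq1$. Take $M:=\lfloor\ell_0/(4C_1\gamma)\rfloor$. Choose
$\gamma_0\in(0,\ell_0]$ so that $M\geq4C_1/\ell_0$ whenever
$\gamma\leq\gamma_0$. Then $V^\pm(\bar w_\pm^M)\geq\ell_0/(4C_1)$ for at least
one sign. If also $\gamma\geq1/K$, then $M\leq K$. Nonnegativity of
$V^\pm(w^k)$ and \eqref{eq:mass} now give, for that sign,
\begin{equation}
\label{eq:lag}
    V^\pm(\bar w_\pm^K)\geq\kappa(\gamma K)^{-q-1}.
\end{equation}

\paragraph{The residual detects the slow run.}
We claim that, for the data $\theta_\pm$ and every $w$ with $x,z\geq0$,
\begin{equation}
\label{eq:detect}
    \norm{\mathcal R_\xi(w)}\geq\kappa\min\{\gamma,V^\pm(w)\}.
\end{equation}
Let $r:=\min\{x,z\}$. By \eqref{eq:lp-residual}, $w':=(y,z-r,x-r)$ is an exact
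KKT point for data $\theta'$ with
$\norm{\theta'-\theta_\pm}\leq C\norm{\mathcal R_\xi(w)}$. If
$\norm{\mathcal R_\xi(w)}$ is below a sufficiently small multiple of $\gamma$,
then $\mu^\pm(\theta')>0$ by \eqref{eq:separation}. Complementary slackness
between the two optimal pairs $w'$ and $w^\pm(\theta')$ then forces
$V^\pm(w')=0$. Therefore
$V^\pm(w)=\sum_ir_i\leq\sqrt n\,\norm{\mathcal R_\xi(w)}$, which proves
\eqref{eq:detect}.

\paragraph{Integration.}
By \eqref{eq:lag} and \eqref{eq:detect}, for every $\zeta\in\mathcal B$ and
$\gamma\in[1/K,\gamma_0]$, at least one of the data $\theta(\zeta,\pm\gamma)$
satisfies
\begin{equation}
\label{eq:pair}
    \norm{\mathcal R_\xi(w_{a,q}^K)}
    \geq\kappa_1\min\{\gamma,(\gamma K)^{-q-1}\},
\end{equation}
where we may take $\kappa_1\leq\gamma_0$. The Gaussian density of
$(\zeta,\gamma)$ is bounded below on $\mathcal B\times[-\gamma_0,\gamma_0]$.
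Thus
\[
    \mathcal E_{p,q}(K)^p
    \geq\kappa\int_{1/K}^{\gamma_0}
    \min\{\gamma,(\gamma K)^{-q-1}\}^p\,d\gamma.
\]
The two terms in the minimum agree at $\gamma_*:=K^{-(q+1)/(q+2)}$. For large
$K$, the interval $[\gamma_*,2\gamma_*]$ contributes at least
$\kappa\gamma_*^{p+1}$. For $(p,q)=(1,0)$, the interval $[K^{-1/2},\gamma_0]$
contributes at least $\kappa K^{-1}\log K$. This proves \eqref{eq:lp-moments}.

Finally, let $q=0$ and $1/K\leq\varepsilon\leq\kappa_1/(2\sqrt K)$. The
right-hand side of \eqref{eq:pair} exceeds $\varepsilon$ for
$K^{-1/2}\leq\gamma<\kappa_1/(K\varepsilon)$. This interval lies in
$[1/K,\gamma_0]$ and has length at least $\kappa_1/(2K\varepsilon)$, which gives
\eqref{eq:lp-tail}.
\end{proof}

\subsection{A lower bound instance for increasing weights}

Increasing weights reduce the effect of a slow initial phase. To obtain the
correct order for $pq\geq2$, we place small ripples in the objective where the
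average lands but the iterates spend little time.

Fix $q>0$ and define constants depending only on $q$ by
\[
\begin{gathered}
    \beta:=\frac1{q+1},\qquad P:=3^{q+2},\qquad
    L:=4\Bigl(\frac{P+1}\beta\Bigr)^\beta,\\
    P':=3(q+1)(4L)^{q+1},\qquad\Lambda:=P+2P'+1.
\end{gathered}
\]
Let $\chi:\R\to[0,1]$ be smooth, supported in $(P,\Lambda)$, and equal to $1$ on
$[P+1,\Lambda-1]$. Set
\[
    \psi(t):=\frac{t^{-\beta}}{LK},\qquad
    \alpha_j:=\Lambda^{-j},\qquad
    \mu_j:=\sqrt{\alpha_j\psi(\alpha_j)},\qquad
    \mathcal I_K:=\{j\geq1\mid\alpha_j\geq K^{-1/2}\}.
\]
For $j\in\mathcal I_K$, these definitions give
\begin{equation}
\label{eq:scales}
    \psi(\alpha_j)\leq\mu_j\leq\alpha_j,\qquad
    \alpha_j^{1/2}(LK)^{-1/2}\leq\mu_j\leq(LK)^{-1/2}.
\end{equation}
For $(s,t)\in\R\times[0,3]$, define
\begin{equation}
\label{eq:ripple}
    g_K(s,t):=\frac{s^2}2-\frac{t^{1-\beta}}{(1-\beta)LK}
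    +\epsilon\sum_{j\in\mathcal I_K}
    \mu_j^2\,\chi(t/\alpha_j)\cos(s/\mu_j),
\end{equation}
and let $g_K=+\infty$ elsewhere. Then
\[
    \partial_sg_K(s,t)=s-e(s,t),\qquad
    e(s,t):=\epsilon\sum_{j\in\mathcal I_K}\mu_j\,\chi(t/\alpha_j)\sin(s/\mu_j).
\]

The $j$th ripple is supported in the strip $P\alpha_j<t<\alpha_{j-1}$, and these
strips are disjoint. On this strip, $\partial_{ss}g_K\geq1-\epsilon$ and
\[
    |\partial_{st}g_K|\leq C\epsilon\frac{\mu_j}{\alpha_j},\qquad
    \partial_{tt}g_K\geq(\beta\Lambda^{-2}-C\epsilon)\frac{\mu_j^2}{\alpha_j^2},
    \qquad
    |\partial_tg_K+\psi(t)|\leq C\epsilon\psi(t),
\]
where $C$ depends only on $q$ and $\chi$. Using \eqref{eq:scales}, we can
therefore fix $\epsilon\in(0,1)$, independently of $K$, so that $g_K$ is closed
and convex, $e$ is $1$-Lipschitz, and
\begin{equation}
\label{eq:slope}
    -\tfrac32\psi(t)\leq\partial_tg_K(s,t)\leq0,\qquad0<t<3.
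\end{equation}
Let $\mathcal P_{K,q}$ be the instance of \eqref{eq:model} on
$\mathcal Y=\mathcal Z=\mathcal X=\R^2$ with
\[
    f=0,\qquad g=g_K,\qquad B_1=I,\qquad B_2=-I,\qquad c=0.
\]
We run classical ADMM, with $\sigma=1$ and $\mathcal S=0$, from $y^0=(0,3/2)$
and $z^0=x^0=0$.

\begin{theorem}
\label{thm:ripple}
Let $p\geq1$, $pq\geq2$, $\delta>0$, and $R\geq9$. For the instance
$\mathcal P_{K,q}$, the event $\Omega_R$ contains all $\xi$ with
$3(1+\norm\xi)\leq R$. There are $K_0,\kappa>0$, depending only on
$(p,q,\delta)$, such that this instance satisfies
\[
    \mathcal E_{p,q}(K)\geq\kappa\,\Phi_{p,q}(K)\qquad\text{for }K\geq K_0.
\]
\end{theorem}

\begin{proof}
The function $g_K-\ip{\xi_y}\cdot$ is coercive. A minimizer
$z^\star=(s^\star,t^\star)$ satisfies $|s^\star|\leq|\xi_{y,1}|+1$ and
$t^\star\in[0,3]$. The point $w^\star=(z^\star-\xi_x,z^\star,\xi_y)$ is a KKT
point, and
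\[
    \norm{w^0-w^\star}_{\mathcal M}
    =\norm{y^0-z^\star+\xi_x-\xi_y}\leq3(1+\norm\xi).
\]
This proves the first assertion.

Fix $j_0\geq1$ with $L(3\alpha_{j_0})^\beta\leq1$ and
$P'\alpha_{j_0}^{1/2}\leq1/8$. Write $\gamma:=-\xi_{y,2}$. For
$j\in\mathcal I_K$ with $j\geq j_0$, let $G_j$ be the event
\[
    \psi(3\alpha_j)\leq\gamma\leq\psi(2\alpha_j),\qquad
    \norm{\xi_x}\leq\tfrac14,\qquad
    |\xi_{y,1}|\leq1,\qquad
    |\sin(\xi_{y,1}/\mu_j)|\geq\tfrac12.
\]
On $G_j$ we have $0<\gamma\leq\alpha_j\leq1/4$, so $G_j\subset\Omega_R$. The
events $G_j$ are disjoint. Since $\mu_j\leq K^{-1/2}$, for large $K$ we have
$\Prob(G_j)\geq\kappa\psi(\alpha_j)$. Fix $\xi\in G_j$, and let
$t_\gamma\in[2\alpha_j,3\alpha_j]$ solve $\psi(t_\gamma)=\gamma$. Then
\begin{equation}
\label{eq:tgamma}
    (\gamma K)^{-q-1}=L^{q+1}t_\gamma\leq1.
\end{equation}

\paragraph{The iterates.}
Algorithm~\ref{alg:admm} never uses $z^0$, so we may reset
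$z^0:=y^0+\xi_x-\xi_y$. The iteration becomes
\[
    z^k=\prox_{g_K}(z^{k-1}+\xi_y),\qquad
    x^k=z^{k-1}+\xi_y-z^k\in\partial g_K(z^k).
\]
Write $z^k=(s^k,t^k)$, and note that $t^0\in[1,2]$. We claim that, for $k\geq1$,
\begin{equation}
\label{eq:descent}
    t^k\geq t_\gamma,\qquad
    0\leq t^{k-1}-t^k\leq\gamma,\qquad
    t^{k-1}-t^k\geq\gamma/2\ \text{ if }t^k>P\alpha_j.
\end{equation}
Suppose that $t^{k-1}\in[t_\gamma,2]$. We have $t^k\neq0$, because
$\partial g_K$ is empty there. We also have $t^k\neq3$, since otherwise
$t^{k-1}-3\geq\gamma-\psi(3)>0$. Hence
\[
    t^{k-1}-t^k=\gamma+\partial_tg_K(z^k)\leq\gamma,
\]
and so $t^k\geq\alpha_j$. If $t^k>P\alpha_j$, then $\psi(t^k)\leq\gamma/3$, and
\eqref{eq:slope} gives \eqref{eq:descent}. Otherwise no ripple is active at
$z^k$, and $t^{k-1}-t^k=\psi(t_\gamma)-\psi(t^k)$ has the sign of
$t^k-t_\gamma$. A negative sign would give $t^{k-1}<t^k<t_\gamma$, which is
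impossible. This proves \eqref{eq:descent} by induction.

\paragraph{The average lies on a ripple.}
Write $w_{a,q}^K=(\bar y,\bar z,\bar x)$ and $\bar z=(\bar s,\bar t)$. The
integer $M:=\lfloor1/(2\gamma)\rfloor$ satisfies $1/(4\gamma)\leq M\leq K$, and
$t^k\geq1/2$ for $k\leq M$. By \eqref{eq:mass} and \eqref{eq:tgamma},
\[
    \bar t\geq\frac\beta2(4\gamma K)^{-q-1}\geq(P+1)\alpha_j.
\]
On the other hand, $t^k>P\alpha_j$ implies $k\leq4/\gamma$. These indices have
total weight at most $(q+1)(4L)^{q+1}t_\gamma\leq P'\alpha_j$. Thus
$\bar t\leq(P+2P')\alpha_j$, and consequently $\chi(\bar t/\alpha_j)=1$. At all
other indices, $e(z^k)=0$. With $\bar e:=\sum_k\omega_ke(z^k)$, we obtain from
\eqref{eq:scales} and the choice of $j_0$ that
\begin{equation}
\label{eq:ripple-gap}
    |\bar e|\leq P'\alpha_j\epsilon(LK)^{-1/2}\leq\frac{\epsilon\mu_j}8,
    \qquad
    |e(\xi_{y,1},\bar t)|\geq\frac{\epsilon\mu_j}2.
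\end{equation}

\paragraph{The residual.}
Let $\varrho:=\norm{\mathcal R_\xi(w_{a,q}^K)}$ and
$\hat z=(\hat s,\hat t):=\prox_{g_K}(\bar z+\bar x)$. The first two components
of \eqref{eq:residual} give $\norm{\bar x-\xi_y}\leq\varrho$ and
$\norm{\bar z-\hat z}\leq\varrho$. Averaging $x_1^k=s^k-e(z^k)$ gives
$\bar x_1=\bar s-\bar e$, so $|\bar s-\xi_{y,1}|\leq\varrho+|\bar e|$. The
optimality condition for $\hat s$ reads
$\bar s+\bar x_1-\hat s=\hat s-e(\hat z)$, that is,
$e(\hat z)=\bar e-2(\bar s-\hat s)$. Since $e$ is $1$-Lipschitz,
\[
    |e(\xi_{y,1},\bar t)|
    \leq|e(\hat z)|+\norm{\bar z-\hat z}+|\bar s-\xi_{y,1}|
    \leq4\varrho+2|\bar e|.
\]
By \eqref{eq:ripple-gap}, $\varrho\geq\epsilon\mu_j/16$ on $G_j$. Summing over
$j\in\mathcal I_K$ with $j\geq j_0$, and using $1-\beta=q\beta$, we get
\[
    \mathcal E_{p,q}(K)^p
    \geq\kappa\sum_j\psi(\alpha_j)\mu_j^p
    =\kappa(LK)^{-1-p/2}\sum_j\alpha_j^{\beta(pq/2-1)}.
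\]
For large $K$, the last sum contains the term $j=j_0$ and has at least
$\kappa\log K$ terms. The term $j=j_0$ settles the case $pq>2$. If $pq=2$, every
term equals one.
\end{proof}

\begin{remark}[Scope of the lower bounds]
The LP in Theorem~\ref{thm:lp} is fixed, whereas $\mathcal P_{K,q}$ depends on
the horizon and the weights. The constant in Theorem~\ref{thm:lp} depends on the
instance and can be very small when $\delta$ is small. Both theorems concern the
distribution of the residual. For almost every fixed $\xi\in\Omega_R$, estimate
\eqref{eq:pathwise} below gives an $O(K^{-1})$ bound with a constant depending
on $\xi$. Theorem~\ref{thm:lp} shows that, for equal weights, this constant is
not integrable.
\end{remark}

\section{Matching upper bounds and comparison with acceleration}

\subsection{Smoothed KKT residual complexity}

We return to the general problem \eqref{eq:model}. Put
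\[
    \nu:=\dim\mathcal U,\qquad
    \Gamma:=1+\frac{\nu\norm{\mathcal M}R^2}{\delta^2}.
\]

\begin{theorem}
\label{thm:upper}
Assume \eqref{eq:assumption}, and let $p\geq1$ and $q\geq0$. There is a constant
$C$, depending only on $(p,q,\sigma,B_1,B_2,\mathcal S)$, such that for all
$K\geq2$ and $\varepsilon>0$,
\[
    \mathcal E_{p,q}(K)\leq CR\,\Gamma^{1/p}\,\Phi_{p,q}(K),
    \qquad
    \Prob\bigl(\Omega_R,\ \norm{\mathcal R_\xi(w_a^K)}>\varepsilon\bigr)
    \leq\frac{CR\,\Gamma}{K\varepsilon}.
\]
\end{theorem}

We need an auxiliary bound on the time spent at a given distance from the limit.
A slow orbit either stays on one side of its limit or turns around it. It then
produces a segment or a triangle of approximate solutions, and both are
unlikely.

\begin{lemma}
\label{lem:shell}
For $\xi\in\Omega_R$ and $\rho>0$, let $N_\rho$ be the number of $k\geq0$ with
$\rho/2<D_k\leq\rho$. There is an absolute constant $C$ such that
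$\Prob(\Omega_R,\ N_\rho>t)\leq C\Gamma/t$ for all $t>0$.
\end{lemma}

\begin{proof}
Since $\Gamma\geq1$, it suffices to prove
$\Prob(\Omega_R,\ N_\rho>2N)\leq C\Gamma/N$ for integers $N\geq4$.

\paragraph{Reduction to a random right-hand side.}
Let $\delta_0:=\delta/\norm Q$. Since
$\mathcal U\subset\mathcal Y\times\{0\}\times\mathcal X$, we can write
$\xi=\xi'+Qv$, where $v\sim N(0,\delta_0^2I_{\mathcal U})$ and
$\xi'\sim N(0,\delta^2I-\delta_0^2\mathcal M)$ are independent. Condition on
$\xi'$. The operator $\mathcal A_0:=T_{\xi'}^{-1}-I$ is maximal monotone on
$\mathcal U$, and $T_\xi(u)=T_{\xi'}(u+v)$.

Let $\mathbb B$ be the closed ball of radius $3R$ about $u^0$. We may assume
that its interior meets the domain of $\mathcal A_0$, since otherwise no $v$
gives $\xi\in\Omega_R$. The sum $\mathcal A$ of $\mathcal A_0$ and the normal
cone of $\mathbb B$ is then maximal monotone and does not depend on $v$. On
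$\Omega_R$,
\begin{equation}
\label{eq:graph}
    h^k\in\mathcal A(u^k)-v\quad(k\geq1),\qquad0\in\mathcal A(u^\star)-v.
\end{equation}

\paragraph{A Gaussian integral.}
Let $\varphi_s$ be the density of $N(0,s^2I_{\mathcal U})$. Put
$\lambda:=3R\sqrt\nu/\delta_0$ and
\[
    J:=(I+\lambda\mathcal A)^{-1},\qquad
    F_v(u):=u-J(u+\lambda v),\qquad
    Z(v,s):=\int_{\mathcal U}\varphi_s(F_v(u))\,du.
\]
The maps $J$ and $F_v$ are firmly nonexpansive. Let $\tilde s^2:=s^2+9\nu R^2$.
Because $J$ takes values in $\mathbb B$, Young's inequality gives
\[
    \norm{u-Ju}^2\geq\frac\nu{\nu+1}\norm{u-u^0}^2-9\nu R^2.
\]
Translating $u$ by $\lambda v$ and convolving the two Gaussians, we obtain
\begin{equation}
\label{eq:mean-Z}
    \E_vZ(v,s)=\int_{\mathcal U}\varphi_{\tilde s}(u-Ju)\,du
    \leq\mathrm e^{1/2}(1+1/\nu)^{\nu/2}\leq\mathrm e.
\end{equation}

Next let $E\subset\mathcal U$ be a subspace of dimension $j$, let $\Pi$ be the
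orthogonal projection onto $E$, and put $\Pi^\perp:=I-\Pi$. Suppose that
$r:=F_v(u)$ satisfies $\norm r\leq s$. For $h\in E^\perp$, write
$F_v(u+h)=r+h-d$. Firm nonexpansiveness of $J$ gives $\ip dh\geq\norm d^2$, so
\[
    \norm{F_v(u+h)}^2
    \leq\norm h^2+2\ip hr+\norm r^2-2\ip rd-\norm d^2
    \leq\norm{h+\Pi^\perp r}^2+2s^2.
\]
Consequently,
\begin{equation}
\label{eq:slice}
    \norm{F_v(u)}\leq s\quad\Longrightarrow\quad
    \int_{E^\perp}\varphi_s(F_v(u+h))\,dh\geq\mathrm e^{-1}(2\pi s^2)^{-j/2}.
\end{equation}

\paragraph{A segment or a triangle.}
Fix $v$ with $\xi\in\Omega_R$ and $N_\rho>2N$, and move the origin of
$\mathcal U$ to $u^\star$. For $j=1,2$, let $W_j$ be the convex set of all $a$
such that $\norm a\leq\rho$ and
\begin{equation}
\label{eq:weak}
    \ip{\hat h}{a-\hat u}\leq2\rho N^{-1/j}(\rho+\norm{\hat u})
    \qquad\text{whenever }\hat h\in\mathcal A(\hat u)-v.
\end{equation}
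By \eqref{eq:graph} and monotonicity, $0\in W_j$, and for such pairs
\begin{equation}
\label{eq:mono}
    \ip{\hat h}{u^k-\hat u}\leq\ip{h^k}{u^k-\hat u}.
\end{equation}
We show that, for $j=1$ or $j=2$, the set $W_j$ contains a ball of radius
$\rho/20$ in some $j$-dimensional subspace $E$.

The indices counted by $N_\rho$ are consecutive. Let $k_0$ be the first one, and
put $k_1:=k_0+N$. By Lemma~\ref{lem:basic}(c),
$\norm{h^k}\leq\rho/\sqrt N\leq\rho/2$ for $k\geq k_1$. Thus \eqref{eq:mono}
gives $u^k\in W_2$ for $k\geq k_1$. Let $b:=u^{k_1}/\norm{u^{k_1}}$.

Suppose first that $\ip{u^k}b\geq\rho/4$ for all $k_1<k\leq k_1+N$. The mean
$\tilde u$ of these $N$ points has norm at least $\rho/4$. Over the same
indices, \eqref{eq:fejer} gives $\sum\ip{h^k}{u^k}\leq\rho^2/2$, and
$\norm{\sum h^k}\leq2\rho$. Averaging \eqref{eq:mono} shows that
$\tilde u\in W_1$. Hence $W_1$ contains the segment $[0,\tilde u]$.

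Otherwise, take the first of these indices with $\ip{u^k}b<\rho/4$. Then
$|\ip{u^k}b|\leq\rho/4$ and $\norm{u^k}>\rho/2$. The triangle with vertices $0$,
$u^{k_1}$, $u^k$ lies in $W_2$. It has area at least $\sqrt3\rho^2/16$ and
perimeter at most $4\rho$, so its inradius is at least $\sqrt3\rho/32>\rho/20$.

\paragraph{Conclusion.}
Let $a_0$ be the center of the ball just found, and put
$\eta:=2\lambda\rho N^{-1/j}$. Fix $a\in E$ with $\norm{a-a_0}\leq\rho/40$. The
map $h\mapsto\Pi^\perp F_v(a+h)+(\eta/\rho)h$ is continuous and strongly
monotone on $E^\perp$, so it has a zero $h$. Put $u:=a+h$ and $r:=F_v(u)$. We
claim that $\norm r\leq100\eta$.

We may assume $\norm r\geq\eta$. Since $r/\lambda\in\mathcal A(u-r)-v$,
inequality \eqref{eq:weak} gives, for $a'\in W_j$,
\[
    \ip r{a'-u}\leq\eta(\rho+\norm u+\norm r)-\norm r^2\leq\eta(2\rho+\norm h).
\]
Take $a'=a+(\rho/40)\Pi r/\norm{\Pi r}$, or $a'=a$ if $\Pi r=0$. With
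$\vartheta:=\norm h/\rho$, this yields
\[
    \frac{\norm{\Pi r}}{40\eta}\leq2+\vartheta-\vartheta^2.
\]
Hence $\vartheta\leq2$, $\norm{\Pi r}\leq90\eta$, and
$\norm{\Pi^\perp r}=\eta\vartheta\leq2\eta$. This proves the claim.

Now apply \eqref{eq:slice} with the nonrandom value
$s_j:=200\lambda\rho N^{-1/j}$ and integrate over $a$. We obtain
\[
    Z(v,s_j)\geq\mathrm e^{-1}(2\pi s_j^2)^{-j/2}(\rho/40)^j
    \geq\kappa N\lambda^{-j},
\]
with an absolute constant $\kappa$. By \eqref{eq:mean-Z} and Markov's
inequality, the conditional probability that this holds for $j=1$ or $j=2$ is at
most $C(\lambda+\lambda^2)/N\leq C\Gamma/N$. Averaging over $\xi'$ completes the
proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We bound the residual in two ways in terms of a single random time.

\paragraph{The random time.}
On $\Omega_R$, set $\rho_i:=2^{1-i}R$ and
\[
    H:=\max\Bigl\{1,\ \sup_{i\geq0}\,(i+1)^{-2}N_{\rho_i}\Bigr\},
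    \qquad H_K:=\min\{H,K\}.
\]
Lemma~\ref{lem:shell} and a union bound give
\begin{equation}
\label{eq:H-tail}
    \Prob(\Omega_R,\ H>t)\leq C\Gamma/t,\qquad t>0.
\end{equation}
The sequence $D_k$ is nonincreasing, $D_0\leq\rho_0$, and at most $Hi^3$ indices
satisfy $D_k>\rho_i$. Hence $D_k\leq4R\,2^{-(k/H)^{1/3}}$. It follows that, for
each $b>0$,
\begin{equation}
\label{eq:D-sum}
    \sum_{k=1}^Kk^{b-1}D_{k-1}\leq C_bRH_K^b.
\end{equation}

\paragraph{A bound from the distance.}
Write $\bar w:=w_{a,q}^K$. The map $\mathcal R_\xi$ is Lipschitz, with a
constant depending only on $B_1$ and $B_2$. By \eqref{eq:fejer} and
\eqref{eq:D-sum} with $b=q+1$,
\begin{equation}
\label{eq:first}
    \norm{\mathcal R_\xi(\bar w)}
    \leq C\sum_{k=1}^K\omega_kD_{k-1}\leq CR\,(H_K/K)^{q+1}.
\end{equation}

\paragraph{A bound from monotonicity.}
This step is a weighted form of the certificate argument of \cite{MS13}. Put
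$\bar h:=\sum_k\omega_kh^k$. By Minty's theorem, there are $w'$ and
$r'\in\mathcal T(w')-\xi$ with $w'+r'=\bar w+Q\bar h$. By
\eqref{eq:inclusion},
\[
    0\leq\sum_k\omega_k\ip{w^k-w'}{Qh^k-r'}
    =\sum_k\omega_k\ip{u^k-Q\bar w}{h^k}-\norm{\bar w-w'}^2.
\]
Using \eqref{eq:fejer}, summation by parts, and Lemma~\ref{lem:basic}(d), we get
\[
    \norm{\bar w-w'}^2
    \leq\frac12\sum_k\omega_k(D_{k-1}^2-D_k^2)+2R\norm{\bar h}
    \leq5R\Delta_K.
\]
Nonexpansiveness of the proximal maps gives
$\norm{\mathcal R_\xi(w')}\leq\norm{r'}\leq\norm{Q\bar h}+\norm{\bar w-w'}$.
Since $\Delta_K\leq2R$, it follows that
$\norm{\mathcal R_\xi(\bar w)}\leq C\sqrt{R\Delta_K}$. Moreover,
\[
    \Delta_K\leq CRH_K^q/K^{q+1}.
\]
For $q=0$ this is Lemma~\ref{lem:basic}(d). For $q>0$ it follows from
$k^q-(k-1)^q\leq Ck^{q-1}$ and \eqref{eq:D-sum} with $b=q$. Together with
\eqref{eq:first}, this proves that on $\Omega_R$,
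\begin{equation}
\label{eq:pathwise}
    \norm{\mathcal R_\xi(w_{a,q}^K)}\leq CR\,\phi(H_K),\qquad
    \phi(t):=\min\Bigl\{\Bigl(\frac tK\Bigr)^{q+1},\
    \Bigl(\frac{t^q}{K^{q+1}}\Bigr)^{1/2}\Bigr\}.
\end{equation}

\paragraph{Moments.}
The tail bound for $q=0$ follows from \eqref{eq:H-tail} and \eqref{eq:first}.
The function $\phi$ is nondecreasing and satisfies $\phi(2t)\leq C\phi(t)$. Thus
\[
    \mathcal E_{p,q}(K)^p
    \leq CR^p\,\Gamma\sum_{i=0}^{\lfloor\log_2K\rfloor}2^{-i}\phi(2^i)^p.
\]
The two terms defining $\phi$ agree at $t_*:=K^{(q+1)/(q+2)}$, where
$\phi(t_*)=1/t_*$.

For $2^i\leq t_*$, the summand is $K^{-p(q+1)}2^{i(p(q+1)-1)}$. These terms sum
to $O(K^{-1}\log K)$ if $(p,q)=(1,0)$, and to $O(t_*^{-p-1})$ otherwise.

For $2^i>t_*$, the summand is $K^{-p(q+1)/2}2^{i(pq/2-1)}$. These terms sum to
$O(t_*^{-p-1})$ if $pq<2$, to $O(K^{-1-p/2}\log K)$ if $pq=2$, and to
$O(K^{-1-p/2})$ if $pq>2$.

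Finally, $t_*^{-p-1}\leq K^{-1-p/2}$ when $pq\geq2$. The whole sum is therefore
$O(\Phi_{p,q}(K)^p)$.
\end{proof}

\begin{corollary}
\label{cor:threshold}
Let $p\geq1$ and $q\geq0$. A bound $\mathcal E_{p,q}(K)=O(K^{-1})$, with a
constant independent of $f$ and $g$, holds for all problems satisfying
\eqref{eq:assumption} and all $R,\delta>0$ if and only if
\[
    \bigl(p<2,\ q\geq p-1,\ q>0\bigr)
    \qquad\text{or}\qquad
    \bigl(p=2,\ q>1\bigr).
\]
\end{corollary}

\begin{proof}
By Theorems~\ref{thm:lp}--\ref{thm:upper}, such a bound holds exactly when
$\Phi_{p,q}(K)=O(K^{-1})$. The claim follows from \eqref{eq:rate}, because
$(p+1)(q+1)\geq p(q+2)$ is equivalent to $q\geq p-1$.
\end{proof}

\subsection{Comparison with acceleration for large LPs}

For a single LP, the second moment is determined by an event of probability of
order $K^{-1/2}$. In a separable LP with many blocks, such events occur in a
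predictable fraction of the blocks and determine the residual of a typical run.

Fix an LP and parameters as in Theorem~\ref{thm:lp}, and fix $R\geq R_0$. Draw
$N\geq2$ independent perturbations from the Gaussian law conditioned on
$\Omega_R$, and form the direct sum of the $N$ perturbed LPs. Run
Algorithm~\ref{alg:admm} with the same $\sigma$, $\mathcal S$, and $w^0$ in
every block. Let $\mathcal R^{(N)}$ be the KKT residual of the direct sum.

\begin{proposition}
\label{prop:blocks}
There are $\kappa,C,K_0>0$, independent of $N$, such that with probability at
least $1-1/N$,
\[
    \kappa K^{-3/4}
    \leq\frac{\norm{\mathcal R^{(N)}(w_a^K)}}{\sqrt N}
    \leq CK^{-3/4}
    \qquad\text{for all }K_0\leq K\leq\frac{\kappa N^2}{\log^2N}.
\]
\end{proposition}

\begin{proof}
The iteration decouples, so the squared residual is a sum of $N$ independent,
identically distributed variables. By \eqref{eq:pathwise}, each lies in
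$[0,C/K]$. By Theorems~\ref{thm:lp} and~\ref{thm:upper}, their common mean lies
between two positive multiples of $K^{-3/2}$ for $K\geq K_0$. The multiplicative
Chernoff bound shows that the sum differs from its mean by more than half that
mean with probability at most $2\exp(-\kappa'N/\sqrt K)$, for a constant
$\kappa'>0$. For sufficiently small $\kappa$, this is at most $2N^{-4}$
throughout the stated range, and the range contains at most $N^2$ integers. A
union bound finishes the proof.
\end{proof}

\begin{remark}
For $\mathcal S=0$, under \eqref{eq:assumption} and for any KKT point $w^\star$,
the output of $K$ sweeps of Halpern-accelerated ADMM with relaxation parameter
one has KKT residual at most
\[
    \frac{2(\sigma\norm{B_1}+1)\norm{w^0-w^\star}_{\mathcal M}}{\sqrt\sigma\,K};
\]
see \cite[Theorem~3.7]{SYZZ25} and \cite[Theorem~2]{CSYZZ26}. The direct sum has
a KKT point with $\norm{w^0-w^\star}_{\mathcal M}\leq R\sqrt N$. On the event in
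Proposition~\ref{prop:blocks}, the equal-weight ergodic residual is therefore
larger than the Halpern residual by a factor of order at least $K^{1/4}$,
throughout the stated range of horizons.
\end{remark}

\section{Conclusion}

For ADMM with unit dual step-length under \eqref{eq:assumption}, Gaussian
perturbation improves the $K^{-1/2}$ ergodic KKT residual of \cite{CSYZZ26} to
exactly the orders in \eqref{eq:rate}, with moments restricted to $\Omega_R$.
For equal weights, the resulting root-mean-square order $K^{-3/4}$ is attained by
every LP covered by Theorem~\ref{thm:lp}. The failure of the $O(K^{-1})$ bound
thus does not depend on tuning the unperturbed problem to the horizon. The
weights $k^q$ restore a uniform $O(K^{-1})$ root-mean-square bound exactly when
$q>1$. Our bounds are sharp in $K$. We have not determined the optimal
dependence on the dimension and the noise level, nor treated other dual
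step-lengths.

\end{document}
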